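# Expectile Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often the sample expectile curve of $n$ independent observations meets the population curve. For quantiles this count is distribution-free and of order $\sqrt n$. For expectiles it is governed by the two tails, which we assume to be regular. A tail with extreme value index $\gamma<1/2$ produces about $(2\pi)^{-1}\sqrt{1-2\gamma}\,\log n$ crossings, of which an explicit fraction is lost if the opposite tail has index above $1/2$. Under a second-order condition the fluctuations are normal, while a tail with $\gamma=1/2$ produces a half-normal multiple of $\sqrt{\log n}$ crossings. If both indices lie in $(1/2,1)$, the count converges in distribution without normalization. All three regimes occur among Student's $t$-distributions.

## 1 Introduction

Newey and Powell (1987) proposed expectiles as least squares counterparts of quantiles. They are also used as risk measures, being elicitable and, at levels $\tau\ge 1/2$, coherent (Bellini et al., 2014). If $Y$ has distribution function $F$ and finite mean, its $\tau$-expectile $\mu_\tau$ is the unique root $x$ of

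$$E\,I_\tau(x,Y)=0,\qquad I_\tau(x,y)=\tau(y-x)^+-(1-\tau)(x-y)^+ .$$

For independent copies $Y_1,\dots,Y_n$ of $Y$, the sample expectile $\hat\mu_{\tau,n}$ solves $\sum_k I_\tau(x,Y_k)=0$.

Holzmann and Klar (2016) describe the size of the error $\hat\mu_{\tau,n}-\mu_\tau$ in two regimes. For continuous $F$ with finite variance they obtain a Gaussian limit process on compact ranges of levels. For heavier tails, such as those of the $t_\alpha$-distribution with $1<\alpha<2$, they obtain a stable limit at each level.

Here we ask how the *sign* of the error varies with the level. The sample curve stays within the range of the data, so for continuous $F$ it starts above the true curve and ends below it. How large is the number of meetings,

$$N_n=\#\{\tau\in(0,1):\ \hat\mu_{\tau,n}=\mu_\tau\}\,?$$

For $t_\alpha$-distributed data the answer is

$$\begin{aligned}
N_n/\log n&\xrightarrow{P}\ \pi^{-1}\sqrt{1-2/\alpha}, &&\alpha>2,\\
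N_n/\sqrt{\log n}&\xrightarrow{\mathcal L}\ (|\zeta_1|+|\zeta_2|)/\sqrt{2\pi}, &&\alpha=2,\\
N_n&\xrightarrow{\mathcal L}\ N_\infty<\infty, &&1<\alpha<2,
\end{aligned}\tag{1}$$

where $\zeta_1,\zeta_2$ are independent standard normal variables.

Section 2.1 contains a law of large numbers for $N_n$, and Section 2.2 gives the fluctuations, including the boundary case. In Section 2.3 we find the limit of $N_n$ when both tails are heavy, and show that the event of underestimating all high expectiles at once then keeps a positive probability. Examples follow in Section 3, and all proofs are collected in Section 4.

The corresponding question for quantiles is classical. The number of crossings of a continuous distribution function with its empirical version, divided by $\sqrt n$, has a Rayleigh limit (Smirnov, 1939); see also Dwass (1961) and Nair, Shepp and Klass (1986). We know of no earlier result on $N_n$. The closest work on expectiles concerns process convergence. Zwingmann and Holzmann (2020) allow for atoms on compact ranges of levels. Daouia, Girard and Stupfler (2020) approximate the tail expectile process for $0<\gamma<1/2$, using the Brownian integral that appears in (4) below. These results do not determine $N_n$, since the number of zeros is not continuous in the supremum norm, and since the crossings are spread over a number of scales of order $\log n$.

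## 2 Crossings of sample and population expectiles

Write $Q=F^{-1}$. The following assumption is in force throughout.

**(A)** $F$ has a density which is positive and continuous on an open interval and vanishes outside it. The functions $a_+(u)=uQ'(1-u)$ and $a_-(u)=uQ'(u)$ satisfy, for some $\gamma_+,\gamma_-\in(-\infty,1)$,

$$\lim_{u\downarrow0}\frac{a_\pm(ru)}{a_\pm(u)}=r^{-\gamma_\pm},\qquad r>0 .$$

This is a condition of von Mises type. The numbers $\gamma_+$ and $\gamma_-$ are the extreme value indices of the upper and lower tail, and $\gamma_\pm<1$ ensures a finite mean.

The sign of the error is that of a linear functional of the uniform empirical process. Put $U_k=1-F(Y_k)$, $q(u)=Q'(1-u)$ and $e_n(u)=\#\{k\le n:U_k\le u\}-nu$, and define

$$R(u)=\int_0^u s\,q(s)\,ds,\qquad L(u)=\int_u^1(1-s)\,q(s)\,ds,\qquad w=R/L,$$

$$\rho_n(u)=\int_0^u e_nq,\qquad \lambda_n(u)=-\int_u^1e_nq,\qquad H_n=\rho_n-w\lambda_n .\tag{2}$$

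**Proposition 1.** *The map $u\mapsto\tau=1/(1+w(u))$ is a decreasing bijection of $(0,1)$. At this level, $\mu_\tau=Q(1-u)$ and $\operatorname{sign}(\hat\mu_{\tau,n}-\mu_\tau)=\operatorname{sign}H_n(u)$. In particular, $N_n$ is the number of zeros of $H_n$ in $(0,1)$.*

### 2.1 A law of large numbers

Set

$$\kappa(\gamma)=\frac{\sqrt{(1-2\gamma)^+}}{2\pi},\qquad \theta_\pm=\frac{(2\gamma_\mp-1)^+}{1+2\max(\gamma_\pm,0)}\in[0,1).\tag{3}$$

**Theorem 2.** *Under* (A),

$$\frac{N_n}{\log n}\xrightarrow{P}\kappa_F:=(1-\theta_+)\,\kappa(\gamma_+)+(1-\theta_-)\,\kappa(\gamma_-).$$

The proof also locates the crossings. A compact range of levels contains only $O_P(1)$ of them. In the upper tail they occur at rate $\kappa(\gamma_+)$ per unit of $\log u$, where $u=1-F(\mu_\tau)$ runs from $n^{-1}$ to $n^{-\theta_+}$. If $\gamma_->1/2$, then for larger $u$ the error caused by the smallest observations dominates and suppresses the oscillation. Thus one tail can remove crossings from the other.

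### 2.2 Normal and half-normal fluctuations

For the second-order behaviour we strengthen (A).

**(B)** $a_\pm(u)=c_\pm u^{-\gamma_\pm}(1+O(u^{d}))$ as $u\downarrow0$, for some $c_\pm,d>0$.

Let $\mathcal Z(h,J)$ be the number of zeros of a function $h$ in a set $J$. For $\gamma<1/2$ and a standard Brownian motion $W$, consider the stationary Gaussian process

$$X_\gamma(t)=e^{-(1/2-\gamma)t}\int_0^{e^t}W(r)\,r^{-\gamma-1}\,dr .\tag{4}$$

We shall see that $\sigma^2(\gamma)=\lim_{t\to\infty}t^{-1}\operatorname{Var}\mathcal Z(X_\gamma,[0,t])$ exists in $(0,\infty)$.

**Theorem 3.** *Under* (A) *and* (B),

$$\frac{N_n-\kappa_F\log n}{\sqrt{\log n}}\xrightarrow{\mathcal L}\sqrt{1-\theta_+}\;\xi_++\sqrt{1-\theta_-}\;\xi_- ,$$

*where, with independent standard normal variables $\zeta_+,\zeta_-$,*

$$\xi_\pm=\begin{cases}\sigma(\gamma_\pm)\,\zeta_\pm,&\gamma_\pm<1/2,\\ |\zeta_\pm|/\sqrt{2\pi},&\gamma_\pm=1/2,\\ 0,&\gamma_\pm>1/2.\end{cases}$$

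The process $X_{-1}$ is integrated Brownian motion in logarithmic time, whose zeros were studied by McKean (1963). The half-normal variable is a Brownian local time. It arises by the mechanism known for crossings of smoothed Brownian paths; see Azaïs (1990).

### 2.3 Convergence without normalization under heavy tails

Let $\Pi_+,\Pi_-$ be independent Poisson processes of rate one, and put

$$D_\pm(s)=\int_0^s(\Pi_\pm(r)-r)\,r^{-\gamma_\pm-1}\,dr,\qquad M_\pm=\mathcal Z(D_\pm,(0,\infty)).\tag{5}$$

Integrals of this kind are used to represent stable laws in Csörgő et al. (1986).

**Theorem 4.** *Assume* (A) *with $\gamma_+,\gamma_-\in(1/2,1)$. Then $M_\pm<\infty$ a.s., $P(M_\pm=0)>0$, $P(M_\pm\text{ is odd})=1-\gamma_\pm$, and*

$$N_n\xrightarrow{\mathcal L}M_++M_-+1_{\{M_++M_-\text{ is even}\}} .$$

The limit depends on $F$ only through $\gamma_+$ and $\gamma_-$. In particular, the relative weight of the two tails plays no role.

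**Corollary 5.** *Assume* (A), *fix $\tau_0\in(0,1)$, and let $\pi_n=P(\hat\mu_{\tau,n}<\mu_\tau\text{ for all }\tau\in[\tau_0,1))$. If $\gamma_+<1/2$, or if $\gamma_+=1/2$ and* (B) *holds, then $\pi_n\to0$. If $\gamma_+,\gamma_->1/2$, then $\liminf_n\pi_n>0$.*

## 3 Some examples

### 3.1 Student's $t$-distribution

The $t_\alpha$-density equals $c|x|^{-\alpha-1}(1+O(x^{-2}))$ as $|x|\to\infty$. For $\alpha>1$, therefore, (A) and (B) hold with $\gamma_\pm=1/\alpha$, and Theorems 2–4 give (1). For $\alpha>2$ the count is also asymptotically normal, with asymptotic variance $2\sigma^2(1/\alpha)\log n$. The probability $\pi_n$ in Corollary 5 tends to zero if and only if $\alpha\ge2$.

### 3.2 Light and unequal tails

All the following distributions satisfy (A), and all but the normal satisfy (B).

| Distribution | $\gamma_-$ | $\gamma_+$ | Limit of $N_n/\log n$ |
|---|---|---|---|
| uniform | $-1$ | $-1$ | $\sqrt3/\pi$ |
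| normal, logistic | $0$ | $0$ | $1/\pi$ |
| exponential | $-1$ | $0$ | $(\sqrt3+1)/(2\pi)$ |
| Pareto, $\alpha\ge2$ | $-1$ | $1/\alpha$ | $(\sqrt3+\sqrt{1-2/\alpha})/(2\pi)$ |
| Pareto, $1<\alpha<2$ | $-1$ | $1/\alpha$ | $\sqrt3\,(1-1/\alpha)/\pi$ |

In the last row, all but $O_P(1)$ crossings occur near the finite lower endpoint. Their number nevertheless depends on the upper tail, through $\theta_-=2/\alpha-1$.

## 4 Proofs

*Proof of Proposition 1.* For $x=Q(1-u)$,

$$(Y_k-x)^+=\int_0^u1_{\{U_k\le s\}}q(s)\,ds,\qquad (x-Y_k)^+=\int_u^11_{\{U_k>s\}}q(s)\,ds .$$

The expectations are $R(u)$ and $L(u)$, so $x=\mu_\tau$ exactly when $\tau=1/(1+w(u))$. The function $w$ is continuous and increases strictly from $0$ to $\infty$. Summing over $k$ gives $\sum_kI_\tau(x,Y_k)=\tau H_n(u)$. For fixed $\tau$ the left side is strictly decreasing in $x$ and vanishes at $\hat\mu_{\tau,n}$. ∎

### 4.1 Preliminary estimates

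We write $T=\log n$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ depend only on $F$.

Objects formed from $-Y$ in place of $Y$ carry the superscript $-$. From (2),

$$\rho_n^-(u)=\lambda_n(1-u),\qquad H_n(u)=-w(u)\,H_n^-(1-u).\tag{6}$$

Put $N_n^+=\mathcal Z(H_n,(0,1/2])$ and $N_n^-=\mathcal Z(H_n^-,(0,1/2])$. Their sum differs from $N_n$ by at most one. We mostly treat $N_n^+$, and abbreviate $a=a_+$, $\gamma=\gamma_+$, $\theta=\theta_+$, $\Pi=\Pi_+$ and $D=D_+$. We also set

$$\beta=\tfrac12-\gamma,\qquad\bar\gamma=\max(\gamma,0),\qquad g=\max(\gamma_-,\tfrac12),$$

so that $g-\frac12=\theta(\frac12+\bar\gamma)$.

Let $u\le1/2$. Karamata's theorem gives $R(u)\asymp ua(u)$. Moreover $L(u)\ge c\,a(u)$, $L(u)\ge\frac12\int_u^{1/2}q$, and $L(u)=u^{-\bar\gamma+o(1)}$ as $u\downarrow0$. Hence

$$w\asymp\frac{ua}{L}\le Cu,\qquad \frac{uw'}{w}=\frac{ua}{R}+\frac{(1-u)a}{L}\asymp1 .\tag{7}$$

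Binomial moments, and Doob's inequality for the martingale $e_n(u)/(1-u)$, give

$$E|e_n(u)|\le\min(2nu,\sqrt{nu}),\qquad E\sup_{s\le u}e_n(s)^2\le Cnu .\tag{8}$$

We divide $(0,1/2]$ into the *windows* $J_j=[v_j,v_{j-1}]$, $j\ge1$, where $v_j=e^{-j}/2$. On each window $a$, $w$ and $L$ vary by bounded factors. Put

$$b_j=a(v_j)\sqrt{nv_j},\qquad \nu_j=\mathcal Z(H_n,J_j).$$

With $\Lambda_n=\lambda_n(1/2)=\rho_n^-(1/2)$ and $r_n(u)=w(u)\int_u^{1/2}e_nq$ we have

$$H_n=\rho_n-w\Lambda_n+r_n,\qquad uH_n'=ae_n-uw'\Lambda_n+ur_n' ,\tag{9}$$

where derivatives at the $U_k$ are one-sided. By (7) and (8),

$$E\sup_{J_j}\big(|r_n|+|ur_n'|\big)\le Cw(v_j)\big(\sqrt n\,L(v_j)+b_j\big)\le C\sqrt{v_j}\;b_j .\tag{10}$$

The influence of the lower tail on $J_j$ is measured by

$$\eta_j=\frac{w(v_j)|\Lambda_n|}{b_j}\asymp\frac{|\Lambda_n|}{\sqrt n}\,\frac{\sqrt{v_j}}{L(v_j)} ,\tag{11}$$

and (8), applied to $-Y$, yields

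$$E|\Lambda_n|\le\int_0^{1/2}\min(2ns,\sqrt{ns})\,a_-(s)\,\frac{ds}s\le n^{g+o(1)} .\tag{12}$$

Let $V_j=b_j^{-1}\sup_{J_j}(|ae_n|+|ur_n'|)$, so that $EV_j\le C$. By (7) and (9) there is a constant $C_0$ such that

$$\int_{J_j}|H_n'|\le Cb_j(V_j+\eta_j),\qquad\quad \eta_j>C_0V_j\ \Longrightarrow\ \operatorname{sign}H_n'=-\operatorname{sign}\Lambda_n\ \text{ on }J_j .\tag{13}$$

Finally, let $p_n=\exp(-T^{1/10})$. The total variation distance between the laws $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ (Barbour and Hall, 1984). Applying this to the number of $U_k$ in $[0,p_n]\cup[1-p_n,1]$, we may construct the $n$-th sample so that w.h.p.

$$e_n(u)=\Pi_+(nu)-nu,\qquad e_n^-(u)=\Pi_-(nu)-nu\qquad\text{for all }u\le p_n .\tag{14}$$

**Lemma 6.** *Let $h,\tilde h$ be continuous and piecewise $C^1$ on a compact interval $J$, and let $\delta>0$. Suppose that whenever $|h(t)|\le\delta$, the function $h$ is $C^1$ near $t$ and $|h'(t)|>\delta$. If $|\tilde h-h|<\delta$ everywhere and $|\tilde h'-h'|<\delta$ almost everywhere, then $|\mathcal Z(\tilde h,J)-\mathcal Z(h,J)|\le2$. The two counts agree if $|h|>\delta$ at both endpoints of $J$.*

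*Proof.* All zeros of either function lie in $\{|h|\le\delta\}$. This set is a finite union of disjoint closed intervals, on each of which both functions are strictly monotone. On an interval containing no endpoint of $J$, $h$ passes from $\pm\delta$ to $\mp\delta$, so each function has exactly one zero there. ∎

**Lemma 7.** (i) *Almost surely, all zeros of $D$ in $(0,\infty)$ are sign changes. For each $K>0$ we have $H_n(K/n)/a(1/n)\to D(K)$ in probability, and w.h.p.*

$$\mathcal Z(H_n,(0,K/n])=\mathcal Z(D,(0,K])<\infty .$$

(ii) *Let $\gamma>1/2$. Then $D(\infty)$ exists and is a.s. nonzero, $P(D(\infty)>0)=1-\gamma$, and $\rho_n(1/2)/a(1/n)\to D(\infty)$ in probability. As $n\to\infty$ and then $K\to\infty$, the probability tends to one that at every zero of $H_n$ in $[K/n,1/2]$ both one-sided derivatives have the sign of $-D(\infty)$. In particular, $N_n^+=O_P(1)$.*

*Proof.* (i) If $\Gamma_1<\Gamma_2<\dots$ are the points of $\Pi$, then

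$$D(s)=\sum_{\Gamma_k\le s}\int_{\Gamma_k}^sr^{-\gamma-1}dr-\frac{s^{1-\gamma}}{1-\gamma}.\tag{15}$$

Thus $D<0$ on $(0,\Gamma_1]$. Given $\Pi(s)\ge1$, the variable $D(s)$ has a continuous law, and the same holds for $D(\Gamma_k)$ given $\Gamma_k$ when $k\ge2$. So a.s. $D$ vanishes neither at $K$, nor at a positive integer, nor at any $\Gamma_k$. Away from the integers and the $\Gamma_k$, the derivative $D'$ is continuous and nonzero. Hence the zeros in $(0,K]$ are simple and finite in number.

On the event (14), for $s\le K$ and large $n$,

$$\frac{\rho_n(s/n)}{a(1/n)}=\int_0^s(\Pi(r)-r)\,\frac{a(r/n)}{a(1/n)}\,\frac{dr}{r}.$$

By regular variation and Potter's bounds, the right side and its derivative converge to $D$ and $D'$, uniformly on each interval $[\varepsilon,K]$. On the windows meeting $[\varepsilon/n,K/n]$ we have $b_j\asymp a(1/n)$ and $\eta_j=O(|\Lambda_n|/n)=o_P(1)$. By (9) and (10), $H_n(s/n)/a(1/n)$ therefore converges in the same sense, in probability.

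On $\{\Gamma_1>\varepsilon\}$ we apply Lemma 6 to $[\varepsilon,K]$. On this event and (14), $H_n<0$ on $(0,\varepsilon/n]$, since there $Q(1-u)$ exceeds all observations. Letting $\varepsilon\downarrow0$ proves (i).

(ii) Since $E|\Pi(r)-r|\le\sqrt r$, the integral $D(\infty)$ converges absolutely. By (15),

$$\gamma D(\infty)=\lim_{s\to\infty}\Big(\sum_{\Gamma_k\le s}\Gamma_k^{-\gamma}-\frac{s^{1-\gamma}}{1-\gamma}\Big).$$

This is a centred, spectrally positive stable variable of index $1/\gamma$. It has a density and is positive with probability $1-\gamma$ (Bertoin, 1996, Section VIII.1).

By (8) and Karamata's theorem,

$$\limsup_n\frac1{a(1/n)}E\Big[\int_{K/n}^{1/2}|e_n|q+\sup_{[K/n,1/2]}a|e_n|\Big]\le\limsup_n\frac{C}{a(1/n)}\sum_{j:\,v_{j-1}\ge K/n}b_j\le CK^{1/2-\gamma}.$$

In the iterated limit, therefore, $\rho_n/a(1/n)\to D(\infty)$ and $ae_n/a(1/n)\to0$ in probability, uniformly on $[K/n,1/2]$. At a zero of $H_n$ we have $\lambda_n=\rho_n/w$, so that

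$$uH_n'=(1-w)\,ae_n-\frac{uw'}{w}\,\rho_n .$$

By (7) the second term determines the sign. Two consecutive zeros cannot be crossed in the same direction, so $[K/n,1/2]$ then contains at most one zero. Together with (i), this gives $N_n^+=O_P(1)$. ∎

To count zeros in the other windows, we use the observations just beyond a window as a random shift of $H_n$. We need two known facts.

* If $\xi_1,\dots,\xi_k$ are independent with densities bounded by $m_1,\dots,m_k$, their sum has a density bounded by $\sqrt2\,(\sum_im_i^{-2})^{-1/2}$ (Bobkov and Chistyakov, 2014).
* For absolutely continuous $h$, Banach's indicatrix formula states that $\int_{\mathbb R}\mathcal Z(h-y,J)\,dy=\int_J|h'|$.

Let $A_{j,m}$ be the event that each of $J_{j+1},\dots,J_{j+m}$ contains at least half its expected number of points $U_k$. Put $\nu_j(y)=\mathcal Z(H_n-H_n(v_j)-y,\,J_j)$.

**Lemma 8.** (i) *There is a $\sigma$-field $\mathcal G_{j,m}$ for which $A_{j,m}$, $V_j$, $\eta_j$ and $\nu_j(\cdot)$ are measurable, and such that on $A_{j,m}$ the variable $H_n(v_j)$ has a conditional density bounded by $C(\sum_{i=1}^mb_{j+i}^2)^{-1/2}$. Hence, for every function $\varphi\ge0$,*

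$$E[\varphi(\nu_j)\mid\mathcal G_{j,m}]\le C\Big(\sum_{i=1}^mb_{j+i}^2\Big)^{-1/2}\int_{\mathbb R}\varphi(\nu_j(y))\,dy\qquad\text{on }A_{j,m}.\tag{16}$$

(ii) *Uniformly over nonrandom sets $\mathcal J\subset\mathbb N$,*

$$\sum_{j\in\mathcal J}\nu_j=O_P\big(1+\#\{j\in\mathcal J:j\le T\}\big).$$

*Proof.* (i) Let $\mathcal G_{j,m}$ record the window of each $U_k$ lying in $(v_{j+m},v_j)$, and the values of all other $U_k$. It determines $e_n$ on $[v_j,1]$, which gives the stated measurability. Up to a $\mathcal G_{j,m}$-measurable term, $H_n(v_j)$ is the sum of those $Y_k$ with $U_k\in(v_{j+m},v_j)$. These are conditionally independent. Given $U_k\in J_i$, the density of $Y_k$ is at most $(|J_i|\inf_{J_i}q)^{-1}\le C/a(v_i)$. The first fact above now gives the density bound, and (16) follows from $\nu_j=\nu_j(-H_n(v_j))$.

(ii) If $\eta_j>C_0V_j$, then $\nu_j\le1$ by (13). Otherwise (13), (16) and Banach's formula give $E[\nu_j\mid\mathcal G_{j,1}]\le CV_j$ on $A_{j,1}$. Hence $E[\nu_j1_{A_{j,1}}]\le C$ for all $j$ and $n$.

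By Chebyshev's inequality, $P(A_{j,1}^c)\le C/(nv_j)$. So with probability at least $1-C/K$, the event $A_{j,1}$ occurs for all $j$ with $v_{j-1}>K/n$. For $K\ge e$ these indices satisfy $j\le T$. The other windows contribute at most $2\mathcal Z(H_n,(0,K/n])$, which is $O_P(1)$ by Lemma 7(i). ∎

### 4.2 Proofs of the main results

We first collect some facts about (4). The process $G(t)=e^{-t/2}W(e^t)$ is a stationary Ornstein–Uhlenbeck process with covariance $e^{-|t|/2}$. The pair $(X_\gamma,G)$ is the stationary solution of

$$X'=G-\beta X,\qquad dG=-\tfrac12G\,dt+dB,\tag{17}$$

where $B$ is a standard Brownian motion. We have $EXG=1/(\beta+\frac12)$, and $EXX'=0$ then gives

$$EX^2=\frac1{\beta(\beta+\frac12)},\qquad EX'^2=\frac{1}{2(\beta+\frac12)} .$$

By Rice's formula,

$$E\mathcal Z(X_\gamma,[0,1])=\frac1\pi\sqrt{\frac{EX'^2}{EX^2}}=\frac1\pi\sqrt{\frac\beta2}=\kappa(\gamma).\tag{18}$$

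Since $X_\gamma$ has $C^1$ paths and bounded marginal densities, its zeros are a.s. simple by Bulinskaya's lemma. For both results see Azaïs and Wschebor (2009, Chapters 1 and 3).

*Proof of Theorem 2.* It suffices to show that $N_n^+/T\to(1-\theta)\kappa(\gamma)$ in probability. For $\gamma>1/2$ this follows from Lemma 7(ii). Let $\gamma\le1/2$ and fix $0<\varepsilon<(1-\theta)/2$.

*Step 1: the relevant windows.* If $\theta>0$, then $\gamma_->1/2$, and Lemma 7(ii) for $-Y$ gives $|\Lambda_n|=n^{g+o_P(1)}$. By (11), $\eta_j\ge n^{\varepsilon/2+o_P(1)}$ uniformly in $j\le(\theta-\varepsilon)T$, whereas $\max_{j\le T}V_j=O_P(T)$. By (13), $H_n$ is w.h.p. strictly monotone on the union of these windows, and so has at most one zero there.

Put $\mathcal J_n=\{j:(\theta+\varepsilon)T\le j\le(1-\varepsilon)T\}$. By Lemma 8(ii), the windows in neither group contribute $O_P(1+\varepsilon T)$ zeros, uniformly in $\varepsilon$. By (11) and (12),

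$$\max_{j\in\mathcal J_n}E\eta_j\le n^{-\varepsilon/2+o(1)} .\tag{19}$$

For fixed $m$, w.h.p. all events $A_{j,m}$ with $j\in\mathcal J_n$ occur. Then a.s. none of the corresponding $v_j$ is a zero, so no zero is counted twice. As $\varepsilon$ is arbitrary, it remains to prove

$$\frac1{\#\mathcal J_n}\sum_{j\in\mathcal J_n}\nu_j\xrightarrow{P}\kappa(\gamma).\tag{20}$$

*Step 2: the case $\gamma=1/2$.* Here $b_{j+i}/b_j\to1$ as $j\to\infty$ for fixed $i$. So (13), (16) and (19) give $E[\nu_j1_{A_{j,m}}]\le Cm^{-1/2}$ for all $j\in\mathcal J_n$ and large $n$. Letting $m\to\infty$ proves (20).

*Step 3: local limits for $\gamma<1/2$.* For $0\le t\le1$ put $h_j(t)=H_n(v_je^t)/b_j$ and $h(t)=e^{\beta t}X_\gamma(t)$. Take any sequence $j=j_n\in\mathcal J_n$. Since $v_j\to0$ and $nv_j\to\infty$, the tail empirical process $W_j(r)=e_n(v_jr)/\sqrt{nv_j}$ converges weakly to $W$ on $[0,e]$. Now

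$$\frac{\rho_n(v_je^t)}{b_j}=\int_0^{e^t}W_j(r)\,\frac{a(v_jr)}{a(v_j)}\,\frac{dr}r .$$

By (8) and Potter's bounds, the part of this integral over $(0,\delta)$ has absolute mean at most $C\delta^{\beta/2}$. With (9), (10) and (19), it follows that $(h_j,h_j')$ converges in law to $(h,h')$. By Skorokhod's representation we may take the convergence to be a.s. and uniform. Lemma 6 then shows that $\nu_j$ converges in law to $\nu=\mathcal Z(h,[0,1])$.

Next take two such sequences with $j'-j\to\infty$. The cross-covariances of $W_j$ and $W_{j'}$ are $O(\sqrt{v_{j'}/v_j})$. By the multivariate Lindeberg theorem the two limits are independent, so $(\nu_j,\nu_{j'})$ converges to two independent copies of $\nu$.

The sequences were arbitrary. Thus for fixed $k$ we have $E(\nu_j\wedge k)\to E(\nu\wedge k)$ uniformly on $\mathcal J_n$, and $\operatorname{Cov}(\nu_j\wedge k,\nu_{j'}\wedge k)\to0$ uniformly over pairs in $\mathcal J_n$ with $|j-j'|\ge\sqrt T$. Chebyshev's inequality gives

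$$\frac1{\#\mathcal J_n}\sum_{j\in\mathcal J_n}(\nu_j\wedge k)\xrightarrow{P}E(\nu\wedge k).\tag{21}$$

*Step 4: removing the truncation.* By (16) and Banach's formula,

$$E\big[(\nu_j-k)^+1_{A_{j,1}}\big]\le C\,E\Big[\int_0^1|h_j'|-\int_{\mathbb R}\big(\nu_j(b_jy)\wedge k\big)\,dy\Big].$$

By (8), (10) and (19), $\int_0^1|h_j'|$ is at most the sum of an $L^2$-bounded variable and a variable tending to zero in $L^1$. Its expectation therefore tends to $E\int_0^1|h'|$.

Put $\nu(y)=\mathcal Z(h-h(0)-y,[0,1])$. In the Skorokhod representation, Sard's theorem and Lemma 6 give $\nu_j(b_jy)\to\nu(y)$ for almost all $y$. By Fatou's lemma,

$$\limsup_n\max_{j\in\mathcal J_n}E\big[(\nu_j-k)^+1_{A_{j,1}}\big]\le C\,E\int_{\mathbb R}(\nu(y)-k)^+dy .$$

The right side tends to zero as $k\to\infty$, because $E\int\nu(y)\,dy=E\int_0^1|h'|<\infty$. Together with (21) and (18), this proves (20). ∎

For Theorem 3 we need the following central limit theorem.

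**Theorem** (Cuzick, 1976; Slud, 1991). *Let $X$ be a nonzero centred stationary Gaussian process with twice differentiable covariance function $r$. Suppose that $r,r''\in L^2(\mathbb R)$ and $\int_0^1t^{-1}(r''(t)-r''(0))\,dt<\infty$, and put $\mathcal Z_t=\mathcal Z(X,[0,t])$. Then $t^{-1}\operatorname{Var}\mathcal Z_t\to\sigma^2\in(0,\infty)$ and $t^{-1/2}(\mathcal Z_t-E\mathcal Z_t)\xrightarrow{\mathcal L}N(0,\sigma^2)$.*

It applies to $X_\gamma$, whose covariance is a multiple of $2\beta e^{-|t|/2}-e^{-\beta|t|}$ if $\beta\ne1/2$, and of $(1+|t|/2)e^{-|t|/2}$ if $\beta=1/2$. For $\beta=0$ the system (17) has no stationary solution, and we use the next lemma instead.

**Lemma 9.** *Let $(X,G)$ solve* (17) *with $\beta=0$ and $X(0)=G(0)=0$. Then $t^{-1/2}\mathcal Z(X,[1,t])\xrightarrow{\mathcal L}|\zeta|/\sqrt{2\pi}$, where $\zeta$ is standard normal.*

*Proof.* By (17), $X+2G=2B$. The Markov chain $(X(j),G(j))_{j\ge1}$ has a positive continuous transition density, and $dx\otimes N(0,1)$ is an invariant measure. Its density at time $j$ is at least $cj^{-1/2}$ on the unit square. The expected number of visits to this square is thus infinite, and the chain is recurrent. Since its transitions are absolutely continuous, it is Harris recurrent. By the conditional Borel–Cantelli lemma, so is the chain of path segments $(X,G)|_{[j,j+1]}$.

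For a Harris recurrent chain, the ratio of the partial sums of two integrable functions converges a.s. to the ratio of their integrals under the invariant measure, provided the denominator is nonzero (Meyn and Tweedie, 1993, Theorem 17.3.2). We apply this to two functions of a segment.

* The number of zeros of $X$. By Banach's formula its integral is the stationary mean of $\int_0^1|G|$, which is $\sqrt{2/\pi}$.
* The local time at zero of $X/2+G$. The occupation formula and the substitution $y=x/2$ show that its integral is $2$.

If $l_t$ is the local time of $B$ at zero, it follows that $\mathcal Z(X,[1,t])/l_t\to1/\sqrt{2\pi}$ a.s. along the integers. Since $l_t/\sqrt t$ has the law of $|\zeta|$ and the count is monotone in $t$, the claim follows. ∎

*Proof of Theorem 3.* A tail with index above $1/2$ contributes $O_P(1)$ by Lemma 7(ii). Let $\gamma\le1/2$, and put $\ell=T^{1/10}$ and $I_n=[e^{\ell}/n,\ n^{-\theta}e^{-\ell}]$. Note that $I_n\subset(0,p_n]$.

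*Step 1: reduction to $I_n$.* Under (B), the integral in (12) is at most $CTn^g$, and $cu^{-\bar\gamma}\le L(u)\le CTu^{-\bar\gamma}$ on $[1/n,1/2]$. By (11),

$$E\eta_j\le CTe^{-\ell/2}\qquad\text{for all windows meeting }I_n .\tag{22}$$

If $\theta>0$ and $v_j\ge n^{-\theta}e^\ell$, then $\eta_j\ge cT^{-1}e^{\ell/2}n^{-g}|\Lambda_n|$, where $n^{-g}\Lambda_n$ has an a.s. nonzero limit in probability. By (13), these windows w.h.p. contain at most one zero in total. Lemma 8(ii) covers the remaining windows not contained in $I_n$. Hence

$$N_n^+=\mathcal Z(H_n,I_n)+O_P(\ell).$$

*Step 2: Gaussian approximation.* Write $s_0=e^\ell$, $s=s_0e^t$ and $u=s/n$. Then $I_n$ corresponds to $0\le t\le T':=(1-\theta)T-2\ell$. Put

$$X_n(t)=\frac{H_n(u)}{c_+\sqrt n\,u^\beta}.$$

The denominator is comparable to $b_j$ on $J_j$.

By the approximation of Komlós, Major and Tusnády (1975), in its form for the Poisson process, there is a Brownian motion $\widetilde W$ with

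$$\sup_{r\ge0}\frac{|\Pi(s_0+r)-\Pi(s_0)-r-\widetilde W(r)|}{\log(2+r)}=O_P(1).$$

We construct it from the increments of $\Pi$ after $s_0$ and independent auxiliary variables. Define

$$G(t)=\frac{\Pi(s_0)-s_0+\widetilde W(s-s_0)}{\sqrt s},\qquad X(0)=\frac1{c_+n^\gamma s_0^\beta}\int_0^{s_0}(\Pi(r)-r)\,a(r/n)\,\frac{dr}r ,$$

and let $X'=G-\beta X$. Then $(X,G)$ solves (17) with an initial value independent of the driving Brownian motion. Moreover $EG(0)^2=1$, and $E|\Pi(r)-r|\le\min(2r,\sqrt r)$ gives $E|X(0)|\le C\ell$.

By (9), (10), (14), (22) and (B),

$$|X_n(0)-X(0)|+\sup_{[0,T']}|X_n'+\beta X_n-G|=O_P(e^{-c\ell}).$$

Here the powers of $T$ that come from summing over windows have been absorbed into the exponential. Integrating, and using $\beta\ge0$, we obtain

$$\sup_{[0,T']}\big(|X_n-X|+|X_n'-X'|\big)=o_P(T^{-6}).\tag{23}$$

*Step 3: the initial value is forgotten.* Let $(X^*,G^*)$ be the stationary solution of (17) if $\beta>0$, and the solution started at the origin if $\beta=0$. Put $t_1=\ell^3$, which is $o(\sqrt T)$. Given the initial value, $(X,G)(t_1)$ is Gaussian with some mean $m$ and a nonrandom covariance matrix $\Sigma$.

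If $\beta>0$, then $m\to0$ in probability and $\Sigma$ tends to the nonsingular stationary covariance matrix. If $\beta=0$, then

$$m=(O_P(\ell),o_P(1)),\qquad \Sigma_{11}\sim4t_1,\qquad\Sigma_{12}\to2,\qquad\Sigma_{22}\to1,$$

so $m^{\mathsf T}\Sigma^{-1}m\to0$ in probability. In both cases, by the Markov property, the total variation distance between the laws of $(X,G)$ and $(X^*,G^*)$ on $[t_1,\infty)$ tends to zero.

*Step 4: comparing zeros.* Let $\delta=T^{-6}$. By Gaussian tail bounds, w.h.p. $G^*$ oscillates by at most $\delta^{1/3}$ on every subinterval of $[0,T+1]$ of length $\delta$. Suppose that this holds, and that $|X^*(t)|\le\delta$ and $|(X^*)'(t)|\le\delta$ for some $t\in[1,T]$. By (17), the next multiple $t'$ of $\delta$ then satisfies

$$|X^*(t')|\le C\delta,\qquad |G^*(t')|\le C\delta^{1/3}.$$

The density of $(X^*,G^*)(t')$ is bounded uniformly in $t'\ge1$. So such a multiple exists with probability at most $CT\delta^{-1}\delta^{4/3}=C/T$.

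By Step 3, $X$ w.h.p. satisfies the hypothesis of Lemma 6 on $[t_1,T']$. Using (23) on this interval and Lemma 8(ii) on $[0,t_1]$, we arrive at

$$N_n^+=\mathcal Z(X,[t_1,T'])+o_P(\sqrt T).$$

Now $T'-t_1=(1-\theta)T+o(\sqrt T)$. Step 3, combined with the Cuzick–Slud theorem and (18) for $\beta>0$, or with Lemma 9 for $\beta=0$, gives

$$T^{-1/2}\big(\mathcal Z(X,[t_1,T'])-(1-\theta)\kappa(\gamma)T\big)\xrightarrow{\mathcal L}\sqrt{1-\theta}\;\xi_+ .$$

The process $X$ was built from $\Pi_+$ and auxiliary variables only. Its counterpart for the lower tail is built from $\Pi_-$ and further independent variables. The two limits are therefore independent. ∎

*Proof of Theorem 4.* By Lemma 7, $D_\pm$ is negative near zero, changes sign at each of its zeros, and has a nonzero limit. Hence $M_\pm<\infty$. Moreover $M_\pm$ is odd exactly when $S_\pm:=\operatorname{sign}D_\pm(\infty)$ equals $1$, which has probability $1-\gamma_\pm$.

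On $\{\Pi(K)=0\}$ we have $D<0$ on $(0,K]$ and

$$\sup_{s\ge K}D(s)\le-\frac{K^{1-\gamma}}{1-\gamma}+\int_K^\infty|\Pi(r)-\Pi(K)-(r-K)|\,r^{-\gamma-1}dr .$$

The integral is independent of $\Pi(K)$ and has mean at most $CK^{1/2-\gamma}$. Taking $K$ large shows that $P(M_+=0)>0$, and the same argument applies to $M_-$.

By Lemma 7 for both tails and (6), the following statements hold with probability tending to one as $n\to\infty$ and then $K\to\infty$.

1. $H_n$ has $M_+$ zeros in $(0,K/n]$ and $M_-$ zeros in $[1-K/n,1)$.
2. $H_n(K/n)$ and $\rho_n(1/2)$ have sign $S_+$, while $H_n(1-K/n)$ and $-\lambda_n(1/2)$ have sign $-S_-$.
3. Every zero in $[K/n,1/2]$ is crossed in direction $-S_+$, and every zero in $[1/2,1-K/n]$ is crossed in direction $-S_-$.

If $S_+=S_-$, then $H_n$ has opposite signs at $K/n$ and $1-K/n$, and all zeros between them are crossed in the same direction. So there is exactly one such zero.

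If $S_+=-S_-$, then $H_n$ has sign $S_+$ at $K/n$, at $1/2$ and at $1-K/n$. Each of the two intervals between these points contains at most one zero, and such a zero would be a sign change. So there is none.

Since $S_+=S_-$ exactly when $M_++M_-$ is even, the theorem follows. ∎

*Proof of Corollary 5.* The levels $\tau\ge\tau_0$ correspond to an interval $0<u\le u_0$. In the first two cases, the proofs of Theorems 2 and 3 show that $N_n^+\to\infty$ in probability. By Lemma 8(ii), only $O_P(1)$ of these zeros exceed $u_0$. Hence $\pi_n\to0$.

In the last case, consider the event $\{M_+=0,\ S_-=1\}$. If statements 1–3 above hold as well, then $H_n<0$ on $(0,1-K/n]$. Therefore $\liminf_n\pi_n\ge(1-\gamma_-)P(M_+=0)>0$. ∎
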